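# NONPARAMETRIC ESTIMATION OF THE RENEWAL FUNCTION ON GROWING TIME INTERVALS

Claude

*Autonomous unpublished manuscript*

*We study the histogram-type estimate of the renewal function (rf) proposed by Markovich and Krieger, built from $l$ positive i.i.d. interarrival times. For every nondegenerate interarrival-time distribution (itd), every deterministic number of terms $k_l\le l$ and every deterministic sequence $T_l\uparrow\infty$, we give necessary and sufficient conditions for uniform convergence on $[0,T_l]$, both almost surely (a.s.) and in probability. No moment or tail assumption is made. The conditions involve the bias and one explicit function $s(T)$ of two truncated moments. If $k_l=l$ and $s(T_l)\sqrt{\ln\ln l/l}\to0$, this quantity is the exact a.s. order of the error in the upper-limit sense. For itds with a finite mean the constant is found as well. A local minimax bound shows that no other estimate improves the order $s(T)/\sqrt l$ in probability, in the range where it tends to zero.*

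**Keywords** Heavy tails; Law of the iterated logarithm; Nonparametric estimate; Renewal function.

**Mathematics Subject Classification** 62G05; 60K05; 60F15.

## 1. INTRODUCTION

The expected number of events before a given time determines the cost of a warranty, the demand for spare parts and the load of a communication link. It often has to be estimated from one record of interarrival times whose distribution is unknown and possibly heavy-tailed. One then needs to know how long a time interval the record can support.

Let $\tau,\tau_1,\tau_2,\dots$ be positive i.i.d. random variables (rvs) with the distribution function (df) $F(t)=\mathbb P\{\tau<t\}$. Put $t_n=\tau_1+\dots+\tau_n$, $t_0=0$ and $F_n(t)=\mathbb P\{t_n<t\}$. The rf is

$$H(t)=\sum_{n=1}^\infty F_n(t).\tag{1}$$

We write $U=F_0+H$, $\mu=\mathbb E\tau$ and $\sigma^2=\mathrm{var}(\tau)$. For a known $F$ the rf can be computed numerically (Ref.[16]).

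For an unknown $F$, Frees[4] replaced the terms of (1) by $U$-statistics. Under moment conditions he obtained uniform consistency on fixed intervals and pointwise asymptotic normality. Refs.[8,14] continue the study on fixed intervals. Grübel and Pitts[7] considered the rf of the empirical df. Under moment conditions they proved its consistency and asymptotic normality on the whole line in weighted norms, which allow the absolute error to grow with $t$. Estimates for large $t$ that use a heavy-tail model with infinite variance are given in Refs.[1,13].

Markovich and Krieger[11] estimate the first $k$ terms of (1) from disjoint blocks of observations, which is much cheaper than Frees' method. Their main theorem asserts a.s. uniform convergence for $k\sim l^\rho$, $0<\rho<1/3$, under moment assumptions. They treat heavy tails separately, and they give a rate $l^{-\alpha}$, $\alpha<1/2$, on $[0,1]$ for a special class of itds. The interval in their main theorem has to be shortened, as we explain in Section 2.2.

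In this paper we determine exactly when their estimate converges uniformly. Light and heavy tails, including an infinite mean, are governed by the single function

$$s(T)=\frac{T\sqrt{\mathbb E(\tau\wedge T)^2}}{\big(\mathbb E(\tau\wedge T)\big)^2}.\tag{2}$$

We also prove an exponential inequality whose constants do not depend on $F$, a law of the iterated logarithm, and a lower bound for arbitrary estimates. With enough moments $s(T)$ is of order $T$, as the weighted results of Ref.[7] suggest. To our knowledge, neither a necessary and sufficient condition on growing intervals nor the optimal order of the error for an arbitrary itd has been published for any of the estimates above.

Section 2 defines the estimate, states the theorems and discusses the choice of $k$. Section 3 evaluates the conditions for common itds, and Section 4 summarizes. All theorems are proved in the Appendix.

## 2. THE HISTOGRAM-TYPE ESTIMATE

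For a finite set $I$ of indices let $\xi_I(t)=\mathbf 1\{\sum_{j\in I}\tau_j<t\}$. The integer intervals $(n(i-1),ni]$ are called *$n$-blocks*. Let $\widehat F_{n,l}$ be the average of $\xi_I$ over the $[l/n]$ $n$-blocks contained in $(0,l]$, and let $\widehat F_{n,l}=0$ for $n>l$. The estimate of Ref.[11] is

$$\widetilde H(t,k,l)=\sum_{n=1}^k\widehat F_{n,l}(t),\qquad 1\le k\le l.\tag{3}$$

We abbreviate $\widetilde H_l=\widetilde H(\cdot,l,l)$. The strict inequality in $\xi_I$ matches (1). Ref.[11] uses a weak one, which makes no difference for a continuous $F$.

With $\|f\|_T=\sup_{0\le t\le T}|f(t)|$, the uniform error and the largest bias on $[0,T]$ are

$$\Delta(T,k,l)=\|\widetilde H(\cdot,k,l)-H\|_T,\qquad b(T,k)=\sum_{n>k}F_n(T).\tag{4}$$

Let $\mu_i=\mu_i(T)=\mathbb E(\tau\wedge T)^i$ and

$$u=T/\mu_1,\qquad\kappa=\mu_2/\mu_1^2,\qquad v=\kappa/u,\qquad\text{so that}\quad s=u\sqrt\kappa.\tag{5}$$

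Then $1\le\kappa\le u$. The function $u$ is nondecreasing because $\mu_1$ is concave. So is $\kappa$, because $\kappa'=2(1-F)(T\mu_1-\mu_2)/\mu_1^3\ge0$ almost everywhere. Hence $s$ is continuous and nondecreasing, and it tends to infinity with $u$.

We also put $a(T)=(1-1/\kappa(T/2))^{1/2}$. This function is nondecreasing. It is positive for large $T$ if $F$ is *nondegenerate*, i.e., not concentrated at one point.

### 2.1. Convergence and Its Rate

The main result is the following criterion.

**Theorem 2.1.1.** *Let $F$ be nondegenerate. Let $0<T_l\uparrow\infty$ and $1\le k_l\le l$ be deterministic. Then $\Delta(T_l,k_l,l)\to0$ a.s. if and only if*

$$b(T_l,k_l)\to0\tag{6}$$

*and*

$$\sum_{j=1}^\infty\exp\Big(-\frac{\varepsilon2^j}{s(T_{2^j})^2}\Big)<\infty\quad\text{for every }\varepsilon>0.\tag{7}$$

*The convergence holds in probability if and only if* (6) *holds and*

$$s(T_l)^2/l\to0.\tag{8}$$

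Condition (7) has the form of Prokhorov's criterion for the strong law of large numbers. It implies (8), and it follows from

$$s(T_l)^2\,\frac{\ln\ln l}{l}\to0.\tag{9}$$

It fails if the sequence in (9) has a positive lower limit. Since $s(T)^2\le u^3\le(1+H(T))^3$ by (16) below, the condition $H(T_l)^3=o(l/\ln\ln l)$ implies (7) for every itd.

The criterion rests on a finite-sample inequality. Define

$$g_t(y)=\int_0^t(y\wedge z)\,dz=\frac{t^2-((t-y)^+)^2}{2},\qquad\Lambda_l(t)=\sum_{j=1}^l\big(g_t(\tau_j)-\mathbb Eg_t(\tau)\big).\tag{10}$$

**Theorem 2.1.2.** *There is an absolute constant $C$ with the following property. Let $F$ be any itd, $T>0$, $L$ a positive integer and $1\le x\le\min(L/u^2,L^{1/10})$. With probability at least $1-Ce^{-x}$, for all $L\le l\le2L$,*

$$\|\widetilde H_l-H\|_T\le Cs\sqrt{x/L},\tag{11}$$

$$\Big\|\widetilde H_l-H+\frac{\Lambda_l}{l\mu_1^2}\Big\|_T\le C\Big(v^{1/10}s\sqrt{x/L}+u^2x/L\Big).\tag{12}$$

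If $\mu<\infty$, then $v(T)\to0$ by dominated convergence. On long intervals (12) then reduces the estimate to a sample mean, which yields exact constants.

**Theorem 2.1.3.** *Let $F$ be nondegenerate and let $T_l\uparrow\infty$ be deterministic.*

(a) *Under* (9) *there are $c_F>0$ and an absolute constant $C$ such that a.s.*

$$c_F\le\varlimsup_{l\to\infty}\sqrt{\frac l{\ln\ln l}}\;\frac{\|\widetilde H_l-H\|_{T_l}}{s(T_l)}\le C.\tag{13}$$

(b) *Let $\mu<\infty$ and $\gamma(T)=\mu^{-2}(\mathrm{var}\,g_T(\tau))^{1/2}$. Under* (9), *a.s.*

$$\varlimsup_{l\to\infty}\sqrt{\frac l{2\ln\ln l}}\;\frac{\|\widetilde H_l-H\|_{T_l}}{\gamma(T_l)}=1.\tag{14}$$

*Under* (8), *the rv $\sqrt l\,(\widetilde H_l(T_l)-H(T_l))/\gamma(T_l)$ is asymptotically standard normal.*

For a finite variance one obtains a simple confidence band.

**Corollary 2.1.1.** *Let $0<\sigma^2<\infty$. Then $\gamma(T)\sim\sigma T/\mu^2$. If $T_l\uparrow\infty$, $T_l=o(\sqrt l)$ and $0<\chi<1$, then*

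$$\mathbb P\Big\{\|\widetilde H_l-H\|_{T_l}\le z_{1-\chi/2}\frac{\hat\sigma T_l}{\bar\tau^2\sqrt l}\Big\}\to1-\chi.$$

*Here $\bar\tau$ and $\hat\sigma^2$ are the sample mean and variance, and $z_{1-\chi/2}$ is the standard normal quantile.*

The order $s(T)/\sqrt l$ cannot be improved by another estimate, even in a small neighborhood of a given itd. We write $H_G$ for the rf of an itd $G$.

**Theorem 2.1.4.** *Let $a(T)>0$ and $l\ge1$. There is an itd $G$ with $\frac12\le dG/dF\le\frac32$ and $\int(dG/dF-1)^2dF\le1/(4l)$ such that every estimate $\widehat H$ based on $l$ observations satisfies*

$$\max_{Q\in\{F,G\}}\mathbb P_Q\Big\{\|\widehat H-H_Q\|_T\ge\frac{a(T)^2}{256}\min\Big(1,\frac{s(T)}{\sqrt l}\Big)\Big\}\ge\frac13.$$

### 2.2. Selection of $k$

For $k_l=l$, condition (6) follows from (8), by Lemma 7 below. Hence $k=l$ gives convergence whenever any deterministic choice does. Once the arrival times are known, it requires at most $l(1+\ln l)$ block sums.

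On $[0,T]$ the same estimate results from a data-dependent choice. Take $k$ to be the largest number of consecutive observations with a sum below $T$, or $k=1$ if there are none. All later terms of (3) vanish.

Consider next the choice $k\sim l^\rho$, $0<\rho<1$. The main theorem of Ref.[11] is formulated on $[0,t_{\max}(k)]$, where $t_{\max}(k)$ is the largest block sum used in (3). On this whole interval convergence fails. Indeed, let $0<\sigma^2<\infty$. By the central limit theorem, with probability tending to one some $k$-block has a sum above $k\mu+\sigma\sqrt k$. Since $\widetilde H\le k$ and $H(t)\ge t/\mu-1$, the error is then at least $\sigma\sqrt k/\mu-1$.

A valid version is obtained for $\mu<\infty$ and $T_l=cl^\rho$ with $0<c<\mu$. Condition (6) holds, since $F_n(c'n)$ decays exponentially in $n$ for $c'<\mu$. By Theorem 2.1.1, $\rho<1/3$ gives a.s. convergence for every nondegenerate itd with a finite mean. If the variance is finite, convergence holds if and only if $\rho<1/2$.

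## 3. LIGHT- AND HEAVY-TAILED EXAMPLES

Table 1 follows from (2) by integrating the tail. Put $\ell=l/\ln\ln l$. The estimate $\widetilde H_l$ converges a.s. uniformly on $[0,T_l]$ if $T_l=o(T_l^*)$. It does not if $\varliminf T_l/T_l^*>0$. When $\ell$ is replaced by $l$, the condition $T_l=o(T_l^*)$ is necessary and sufficient for convergence in probability.

**TABLE 1** Critical length of the time interval

| itd | Order of $s(T)^2$ | $T_l^*$ |
|---|---|---|
| $0<\sigma^2<\infty$ | $T^2$ | $\ell^{1/2}$ |
| $1-F(t)\sim ct^{-2}$ | $T^2\ln T$ | $(\ell/\ln\ell)^{1/2}$ |
| $1-F(t)\sim ct^{-\alpha}$, $1<\alpha<2$ | $T^{4-\alpha}$ | $\ell^{1/(4-\alpha)}$ |
| $1-F(t)\sim ct^{-1}$ | $T^3/\ln^4T$ | $(\ell\ln^4\ell)^{1/3}$ |
| $1-F(t)\sim ct^{-\alpha}$, $0<\alpha<1$ | $T^{3\alpha}$ | $\ell^{1/(3\alpha)}$ |

The exponential, Gamma, Weibull and log normal distributions simulated in Ref.[11] belong to the first row. The Pareto distribution used there has $\alpha=1/2$, so that $T_l^*=\ell^{2/3}$.

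## 4. CONCLUSIONS AND DISCUSSION

For every nondegenerate itd, uniform convergence of the histogram-type estimate on growing intervals is equivalent to two conditions, one on the bias and one on $s(T_l)$. No upper restriction on $k$ beyond $k\le l$ is needed. By Theorems 2.1.2 and 2.1.4, the use of disjoint blocks does not worsen the order of the error in the range (8).

We have not computed the constant in Theorem 2.1.2, and the exponents $1/10$ are not optimized. For an infinite mean, (13) gives the order of the a.s. error, but the constant remains open.

## APPENDIX

Below, $C$ denotes absolute constants that may change from line to line. We omit the subscript of $\|\cdot\|_T$ when the interval is clear, and $\|\cdot\|_{L^p}$ is the moment norm of a rv. All random functions are left-continuous, so their suprema are measurable.

We use the following standard facts, in which $\varepsilon_q$ are independent random signs. For the first four see Ref.[9], Chapters 4, 6, 8 and 11.

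- *Symmetrization.* For independent random functions $y_q$, $\mathbb E\|\sum(y_q-\mathbb Ey_q)\|\le2\mathbb E\|\sum\varepsilon_qy_q\|$.
- *Contraction.* If $\varphi$ is $\lambda$-Lipschitz and $\varphi(0)=0$, then $\mathbb E\|\sum\varepsilon_q\varphi(y_q)\|\le2\lambda\mathbb E\|\sum\varepsilon_qy_q\|$.
- *Dudley's bound.* Let $S\subset\mathbb R^n$ contain $0$, lie within distance $D$ of $0$, and be covered by $\mathcal N(\epsilon)$ Euclidean balls of radius $\epsilon$. Then $\mathbb E\sup_{y\in S}|\sum\varepsilon_qy_q|\le C\int_0^D\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$.
- *Kolmogorov's exponential bounds.* Let $y=y_N\to\infty$. Let $S_l$ be sums of i.i.d. centered rvs bounded by $o(\sqrt N/y)$, whose law may depend on $N$. If their variance is at most one, then $\mathbb P\{\max_{l\le N}|S_l|>y\sqrt N\}\le e^{-(1+o(1))y^2/2}$. If it equals one, then $\mathbb P\{S_N>y\sqrt N\}\ge e^{-(1+o(1))y^2/2}$.
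- *Lorden's inequality* (Ref.[10]). A random walk with positive i.i.d. steps $X_j$ has a mean overshoot of at most $\mathbb EX_1^2/\mathbb EX_1$ over any positive level.

Theorem 2.1.2 is proved first, after four lemmas. The first of them uses the stopping argument of the John–Nirenberg inequality (cf. Ref.[5]).

**Lemma 1.** *Let $(R_l(t),\mathcal F_l)$ be a martingale for each $t$, with $R_0=0$ and $\|R_l-R_{l-1}\|\le B$. Suppose that, for some integer $N\ge1$, $\mathbb E[\|R_{i+N}-R_i\|\mid\mathcal F_i]\le A$ for all $i\ge0$. Then for every integer $p\ge1$*

$$\mathbb P\Big\{\max_{l\le pN}\|R_l\|>2p(12A+B)\Big\}\le e^{-p}.$$

*In particular, if the increments are i.i.d. and $\mathbb E\|R_N\|\le\alpha\sqrt N$ for all $N$, then*

$$\mathbb P\Big\{\max_{l\le L}\|R_l\|>C(\alpha\sqrt{pL}+Bp)\Big\}\le e^{-p}.\tag{15}$$

*Proof.* Divide time into successive stages. A stage ends after $N$ steps, or earlier if $R$ has moved by more than $12A$ in norm since the stage began. Within a stage $R$ moves by at most $12A+B$. By Doob's inequality, a stage ends early with conditional probability at most $1/12$.

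Hence at least $p$ of the first $2p$ stages end early with probability at most $\binom{2p}p12^{-p}\le e^{-p}$. Otherwise these stages cover $[0,pN]$. For (15), take $N=\lceil L/p\rceil$ if $p<L$, and use $\|R_l\|\le BL$ otherwise. ∎

*Normalization.* Fix $T$ and let $X_j=(\tau_j\wedge T)/\mu_1$. For $t\le T$, a sum of $\tau$'s is below $t$ exactly when the corresponding sum of $X$'s is below $t/\mu_1$. Also $g_t(\tau_j)/\mu_1^2=g_{t/\mu_1}(X_j)$. Until the end of the proof of Theorem 2.1.2 we may therefore assume that

$$\tau_j=X_j\in(0,u],\qquad T=u,\qquad\mathbb EX_j=1,\qquad\mathbb EX_j^2=\kappa.$$

Let $\nu(t)=\min\{n\ge0:t_n\ge t\}$, so that $U=\mathbb E\nu$. Put $\omega(t)=U(t)-t^+$. By Wald's identity, $\omega(t)$ is the mean overshoot for $t>0$. We have

$$0\le\omega\le\kappa,\qquad U(u)\le2u,\qquad\mathbb E(\nu(t)-t)^2\le6u\kappa\quad(0\le t\le u).\tag{16}$$

The first two bounds follow from Lorden's inequality; the comparison of $U$ with $u$ goes back to Erickson[3]. For the third, write $\nu-t=(t_\nu-t)-(t_\nu-\nu)$. The overshoot is at most $u$, so its second moment is at most $u\kappa$. By Wald's second identity, $\mathbb E(t_\nu-\nu)^2\le2u\kappa$.

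From $\mathbb Ee^{-\lambda X_1}\le e^{-\lambda+\lambda^2\kappa/2}$, $\lambda\ge0$, we obtain

$$F_n(u)\le e^{-(n-u)^2/(2n\kappa)}\ \ (n\ge u),\qquad F_n(u)\le e^{-n/(8\kappa)}\ \ (n\ge2u).\tag{17}$$

With $K=\lceil2u\rceil\le3u$ it follows that

$$\sum_{n>K}\sqrt{nF_n(u)}\le C\kappa^{3/2}=Cvs.\tag{18}$$

Extend $(X_j)$ to an i.i.d. sequence indexed by $\mathbb Z$. Let $\mathcal F_j=\sigma(X_i,\,i\le j)$ and $\Pi_j=\mathbb E[\cdot|\mathcal F_j]-\mathbb E[\cdot|\mathcal F_{j-1}]$. Let $I_n(j)$ be the $n$-block containing $j$, and put $\bar g_t=g_t-\mathbb Eg_t(X_0)$. Define

$$d_j(t)=\sum_{n\le K}n\,\Pi_j\xi_{I_n(j)}(t),\qquad e_j(t)=d_j(t)+\bar g_t(X_j),\qquad R_l=\sum_{j=1}^le_j.$$

The martingale difference $e_j$ depends only on $X_{j-K+1},\dots,X_j$, and $\|e_j\|\le Cu^2$. Since $\Pi_j\xi_I=0$ for $j\notin I$,

$$\sum_{j=i+1}^{i'}d_j=\sum_{n\le K}n\sum_I\big(\mathbb E[\xi_I|\mathcal F_{i'}]-\mathbb E[\xi_I|\mathcal F_i]\big),\tag{19}$$

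where $I$ runs over the $n$-blocks that meet $(i,i']$.

**Lemma 2.** *For all integers $i$ and $N\ge u^2$ and all $t\in[0,u]$,*

$$\sum_{j=i+1}^{i+N}\mathbb Ee_j(t)^2\le CNs^2v^{1/2}.$$

*Proof.* For $1\le r\le n$ let $\phi_{n,r}=\Pi_0\xi_{(-r,n-r]}(t)$. Let $r_n(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$, and put $\zeta_j=\sum_{n\le K}n\phi_{n,r_n(j)}$. By stationarity,

$$f(j):=\mathbb Ee_j(t)^2=\mathbb E(\zeta_j+\bar g_t(X_0))^2.$$

Let $\mathbb M$ denote the mean over a full period in $j$. Then $\bar\zeta:=\mathbb M\zeta_j=\sum_{n\le K}\sum_{r\le n}\phi_{n,r}$, and

$$\mathbb Mf=\mathbb M\,\mathbb E(\zeta_j-\bar\zeta)^2+\mathbb E(\bar\zeta+\bar g_t(X_0))^2.\tag{20}$$

*Step 1: reduction to the mean.* We use a majorant, as in the large sieve (Ref.[12]). Expanding the square shows that $f\ge0$ is a sum of functions with periods at most $K^2\le9N$. Thus $f-\mathbb Mf$ is a trigonometric polynomial whose frequencies are at distance at least $1/(9N)$ from $\mathbb Z$.

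The function $\psi(z)=(\sin\pi z/\pi z)^2$ has the Fourier transform $(1-|\lambda|)^+$, and $\psi\ge1/2$ on $[0,1/9]$. Poisson summation gives

$$\sum_{j=i+1}^{i+N}f(j)\le2\sum_{j\in\mathbb Z}\psi\Big(\frac{j-i}{9N}\Big)f(j)=18N\,\mathbb Mf.$$

*Step 2: the first term of* (20). Fix $n,m\le K$ and let $q=\gcd(n,m)$. Over a period, $(r_n(j),r_m(j))$ is equidistributed on the $nm/q$ pairs $(r,r')$ with $r\equiv r'$ modulo $q$. By the orthogonality of martingale differences,

$$c(h):=\mathrm{cov}\big(\xi_{(0,n]}(t),\xi_{(h,h+m]}(t)\big)=\sum_{r-r'=h}\mathbb E\phi_{n,r}\phi_{m,r'}.$$

The pair $(n,m)$ therefore contributes $q\sum_{q|h}c(h)-\sum_hc(h)$ to the first term of (20).

The covariance $c(h)$ depends on $h$ only through the number of shared indices, and it is nondecreasing in that number. Indeed, sharing one more variable adds the expected conditional covariance of two nonincreasing functions of that variable. Hence $c$ is nonnegative and unimodal, with the maximum $c^*=F_{n\vee m}(t)(1-F_{n\wedge m}(t))$. Its total variation is $2c^*$, so the contribution is at most $2qc^*$.

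Let $\nu,\nu'$ be independent copies of $\nu(t)$. Let $\mathcal J$ be the set of integers in $[\nu',\nu)\cap[1,K]$. Then $c^*=\mathbb P\{n,m\in\mathcal J\}$. Two distinct multiples of $q$ lie in $\mathcal J$ only if $q<|\mathcal J|$, and then there are at most $2|\mathcal J|^2/q^2$ such ordered pairs. Consequently

$$\sum_{n,m\in\mathcal J}\gcd(n,m)\le K|\mathcal J|+2|\mathcal J|^2(1+\ln K).$$

By (16), $\mathbb E|\mathcal J|^2\le12u\kappa$. So the first term of (20) is at most $Cu^{3/2}\kappa\le Cs^2v^{1/2}$.

*Step 3: the second term of* (20). We have $\sum_r\mathbb E\phi_{n,r}^2=\mathrm{var}\,\xi_{(0,n]}(t)\le F_n(u)$. By (18), extending the sum $\bar\zeta$ to all $n$ changes it by at most $Cvs$ in $L^2$.

Let $S_h=X_{-1}+\dots+X_{-h}$ and $\nu^-(z)=\sum_{h\ge0}\mathbf 1\{S_h<z\}$. Since $\mathbb E[\xi_{(-r,n-r]}(t)|\mathcal F_0]=F_{n-r}(t-S_{r-1}-X_0)$, the extended sum is $\Pi_0\Psi$ with $\Psi=\sum_{h\ge0}U(t-S_h-X_0)$. Inserting $U(z)=z^++\omega(z)$ gives

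$$\Psi=\int_0^t\nu^-(z)\,dz-g_t(X_0)-\int_{(t-X_0)^+}^t(\nu^-(z)-z)\,dz+\sum_{h\ge0}\omega(t-S_h-X_0).$$

The projection $\Pi_0$ annihilates the first term and maps the second to $-\bar g_t(X_0)$. By (16) and the independence of $X_0$ and $\nu^-$, the third term has a second moment of at most $6u\kappa^2$.

For the fourth term put $V(z)=\mathrm{var}\,\omega(z-X_0)$, which vanishes for $z\le0$, and $\Sigma(z)=\sum_h\sqrt{V(z-S_h)}$. The conditional variance of this term given $\mathcal F_{-1}$ is at most $\Sigma(t)^2$.

For $z>0$ we have $\mathbb EU(z-X_0)=U(z)-1$ and $\mathbb E(z-X_0)^+\ge z-1$. Hence $Z_h=\kappa-\omega(z-S_h)$ is a submartingale with values in $[0,\kappa]$, and

$$\sum_h\mathbb EV(z-S_h)\le\sum_h(\mathbb EZ_{h+1}^2-\mathbb EZ_h^2)\le\kappa^2.$$

The Cauchy–Schwarz inequality gives $(\mathbb E\Sigma(z))^2\le U(z)\kappa^2\le2u\kappa^2$ for $z\le u$. Expanding the square and using the Markov property, we get

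$$\mathbb E\Sigma(t)^2\le2\sup_{z\le u}(\mathbb E\Sigma(z))^2\le4u\kappa^2.$$

Since $u\kappa^2=s^2v$, the second term of (20) is at most $Cs^2v$. ∎

The next lemma shows that one large observation has little effect on $R$. The two-exit argument in its proof is that of Hoffmann-Jørgensen's inequality (Ref.[9], Chapter 6).

**Lemma 3.** *Let $Y=\sum_{j=i+1}^{i+K}e_j$, $\Gamma=6K^2+u\sum_{j=i+1}^{i+K}(X_j+1)$ and $\delta=v^{1/8}$.*

(a) *$Y=Y'-Y''$, where $Y',Y''$ are nondecreasing on $[0,u]$, vanish at $0$ and satisfy $Y'+Y''\le\Gamma$. Moreover, $\|\Gamma\|_{L^{12}}\le Cu^2$.*

(b) *For an absolute constant $C_1$, $\mathbb P\{\|Y\|>C_1\delta u^2\}\le144v^{3/2}$.*

*Proof.* (a) Separate the positive and negative terms in (19) and in $\bar g_t$. The $n$-blocks that meet $(i,i+K]$ have a total length of at most $3K$, and $g_t(y)\le uy$. The moment bound follows from $\mathbb E\exp(\sum_jX_j/u)\le(1+2/u)^K\le e^6$.

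(b) Regard $\eta_j(z)=X_j\wedge z-\mathbb E(X_j\wedge z)$ as an element of the Hilbert space with the norm $|\eta|^2=\eta(u)^2+u^{-1}\int_0^u\eta(z)^2dz$. Then $\mathbb E|\eta_j|^2\le2\kappa$.

Consider the partial sums of the $\eta_j$ over $\mathcal W=(i-K,i+K]$. Let $J$ be the first index at which they leave the ball of radius $\delta u$, and let $J=i+K$ if they never do. By Doob's inequality an exit has probability at most $4K\kappa/(\delta u)^2\le12v^{3/4}$. Hence, with probability at most $144v^{3/2}$, there is an exit and the sums restarted after $J$ also leave the ball within $\mathcal W$. Outside this event, every interval $I\subset\mathcal W$ satisfies

$$\Big|\sum_{j\in I\setminus\{J\}}(X_j-1)\Big|\le4\delta u,\qquad\sup_{t\le u}\Big|\sum_{j\in I\setminus\{J\}}\bar g_t(X_j)\Big|\le4\delta u^2.\tag{21}$$

Fix such an outcome and $t\in[0,u]$. Put $y=X_J$, and note that $\delta u\ge\kappa\ge1$. For a block $I$ in (19) and $h\in\{i,i+K\}$,

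$$\mathbb E[\xi_I(t)|\mathcal F_h]=F_{n'}\Big(t-\sum_{j\in I,\,j\le h}X_j\Big),\qquad n'=\#\{j\in I:j>h\}.$$

Chebyshev's inequality gives $\mathbb P\{|t_{n'}-n'|\ge\delta u\}\le3v^{3/4}\le3\delta$. By (21), this conditional expectation is therefore within $3\delta$ of

$$\mathbf 1\big\{n+y\mathbf 1\{J\in I,\ J\le h\}<t\big\},$$

unless $n$ is within $6\delta u$ of $t$ or of $t-y$. There are at most $26\delta u$ such $n$, and each contributes $O(u)$ to (19).

The indicators for the two values of $h$ cancel unless $J>i$ and $J\in I$. Thus, with absolute implied constants,

$$\begin{aligned}\sum_{j=i+1}^{i+K}d_j(t)&=\mathbf 1\{J>i\}\sum_{n\le K}n\big(\mathbf 1\{n<t-y\}-\mathbf 1\{n<t\}\big)+O(\delta u^2)\\&=-\mathbf 1\{J>i\}\,g_t(y)+O(\delta u^2).\end{aligned}$$

By (21) and $\mathbb Eg_t(X_0)\le u$, the sum of the $\bar g_t(X_j)$ over $(i,i+K]$ equals $\mathbf 1\{J>i\}g_t(y)+O(\delta u^2)$. Adding the two sums proves (b). ∎

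The following entropy argument is modeled on Giné and Guillou[6].

**Lemma 4.** *If $N\ge u^2$ is a multiple of $K$, then for all $i\ge0$*

$$\mathbb E[\|R_{i+N}-R_i\|\mid\mathcal F_i]\le C(u^2+v^{1/10}s\sqrt N).$$

*Proof.* Split $(i,i+N]$ into consecutive intervals of length $K$, with $Y_q,\Gamma_q$ as in Lemma 3. Then $\mathbb E[\|Y_1\|\mid\mathcal F_i]\le\mathbb E\Gamma_1\le Cu^2$. The $Y_q$ with $q\ge2$ are centered and jointly independent of $\mathcal F_i$. Those of the same parity are mutually independent.

Put $y_q=Y_q/u^2$, and let all sums run over the $q\ge2$ of one parity. By symmetrization it suffices to prove

$$\mathcal R:=\mathbb E\Big\|\sum\varepsilon_qy_q\Big\|\le Cv^{1/10}\beta,\qquad\text{where }\beta=s\sqrt N/u^2\ge1.$$

There are at most $N/u=\beta^2/v$ summands.

Let $D^2=\sup_t\sum y_q(t)^2$. We use the bound

$$y_q(t)^2\le y_q(t)^2\wedge(C_1\delta)^2+\|y_q\|^2\mathbf 1\{\|y_q\|>C_1\delta\}.$$

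By Lemma 3 and Hölder's inequality, the last term has a mean of at most $C(v^{3/2})^{5/6}=Cv\delta^2$. By Lemma 2, $\sup_t\sum\mathbb Ey_q(t)^2\le C\beta^2v^{1/2}$. Symmetrization and contraction, applied to the truncated squares, now yield

$$\mathbb ED^2\le C(\delta^2\beta^2+\delta\mathcal R).$$

Let $\Omega^2=u^{-4}\sum\Gamma_q^2$, so that $\mathbb E\Omega^2\le C\beta^2\delta^{-8}$. The function $\Phi=u^{-4}\sum\Gamma_q(Y_q'+Y_q'')$ is nondecreasing with values in $[0,\Omega^2]$, and

$$\sum(y_q(t)-y_q(t'))^2\le|\Phi(t)-\Phi(t')|.$$

So the curve $t\mapsto(y_q(t))_q$, which starts at $0$, is covered by $1+\Omega^2/\epsilon^2$ balls of radius $\epsilon$. Apply Dudley's bound conditionally on the data. Since $\sqrt{\ln(1+z^2)}\le Cz^{1/50}$,

$$\mathcal R\le C\,\mathbb E(\Omega^{1/50}D^{49/50})\le C(\mathbb E\Omega^2)^{1/100}(\mathbb ED^2)^{49/100}.$$

Write $\mathcal R=\delta\beta z$, where $z<\infty$. Then $z\le C\delta^{-1/10}(1+z)^{1/2}$, so $z\le C\delta^{-1/5}$. Hence $\mathcal R\le C\delta^{4/5}\beta=Cv^{1/10}\beta$. ∎

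*Proof of Theorem* 2.1.2. Take $p=\lceil x\rceil$ and $N=K\lceil2L/(xK)\rceil$. Then $u^2\le N\le5L/x$ and $pN\ge2L$. By Lemmas 1 and 4, with probability at least $1-e^{-x}$,

$$\max_{l\le2L}\|R_l\|\le C(v^{1/10}s\sqrt{xL}+u^2x).\tag{22}$$

Apply (19) to $(0,l]$. For each $n$ there is at most one incomplete block, and $l-n[l/n]<n$. Therefore

$$\Big\|l\sum_{n\le K}(\widehat F_{n,l}-F_n)+\Lambda_l-R_l\Big\|\le2K^2.\tag{23}$$

It remains to treat $n>K$. Let $M=\max(K,\lceil16\kappa L^{1/10}\rceil)$. Let $E$ be the event that no $M$ consecutive observations among the first $2L$ have a sum below $T$. By (17),

$$\mathbb P(E^c)\le2Le^{-2L^{1/10}}\le Ce^{-L^{1/10}}.\tag{24}$$

On $E$, $\widehat F_{n,l}$ vanishes on $[0,T]$ for $n>M$ and $l\le2L$. Moreover,

$$\sum_{n>M}F_n(u)\le8\kappa e^{-2L^{1/10}}\le Cvs/\sqrt L.$$

For $K<n\le M$ put $D_n=\max_{L\le l\le2L}\|\widehat F_{n,l}-F_n\|$. For any $m$ distinct $n$-blocks, $\mathbb E\|\sum_I(\xi_I-F_n)\|\le4\sqrt{mF_n(u)}$. To see this, symmetrize, order the block sums, and apply Doob's $L^2$ inequality to the signs of those below $u$. Now apply (15) and integrate the resulting tail bound:

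$$\|D_n\|_{L^x}\le C\big(\sqrt{xnF_n(u)/L}+xn/L\big).$$

For $n>L$ this holds trivially, since $D_n\le1$. If $M>K$, then $M\le17\kappa L^{1/10}$. By (18) and $x\kappa\le L^{3/5}$,

$$\Big\|\sum_{K<n\le M}D_n\Big\|_{L^x}\le C\big(\kappa^{3/2}\sqrt{x/L}+x\kappa^2L^{-4/5}\big)\le Cvs\sqrt{x/L}.$$

By Markov's inequality, the sum exceeds $e$ times this bound with probability at most $e^{-x}$. Together with (22)–(24), this proves (12).

The integral form of $g_t$ gives $\mathbb E\|\Lambda_m\|\le u\sqrt{\kappa m}=s\sqrt m$. By (15), $\max_{l\le2L}\|\Lambda_l\|\le C(s\sqrt{xL}+u^2x)$ with probability at least $1-e^{-x}$. Since $u^2x/L\le s\sqrt{x/L}$, (11) follows. ∎

We return to the original time scale. The lower bounds are obtained by a change of measure.

**Lemma 5.** *Let $a=a(T)>0$, $s=s(T)$ and $0<\theta\le a/(2s)$. There is an itd with df $G\le F$ such that $\frac12\le dG/dF\le\frac32$, $\int(dG/dF-1)^2dF=\theta^2$, $s_G(T)\le5s$ and*

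$$\sup_{t\le T}(H(t)-H_G(t))\ge a\theta s/64.$$

*Every event $A$ that depends on $l$ observations satisfies*

$$\mathbb P_F(A)\ge\mathbb P_G(A)^2e^{-l\theta^2}.\tag{25}$$

*Proof.* Let $\varsigma$ be the standard deviation of $\tau\wedge(T/2)$. Then $\varsigma=a\sqrt{\mu_2(T/2)}\ge a\sqrt{\mu_2(T)}/2$. Put

$$h(y)=\frac{y\wedge(T/2)-\mu_1(T/2)}{\varsigma},\qquad dG=(1+\theta h)\,dF.$$

As $|h|\le T/(2\varsigma)\le s/a$, the density lies in $[\frac12,\frac32]$. By (2) this gives $s_G\le5s$. Since $h$ is nondecreasing, $G\le F$. Also $\int_0^{T/2}(F-G)\,dt=\theta\varsigma$.

The renewal equations give $U-U_G=U*U_G*(F-G)$. By (16), $U(T/4)\ge u/4$ and $U_G(T/4)\ge u/8$. Hence

$$\frac1T\int_0^T(H-H_G)\,dt\ge\frac{U(T/4)\,U_G(T/4)}T\int_0^{T/2}(F-G)\,dt\ge\frac{u^2\theta\varsigma}{32T}\ge\frac{a\theta s}{64}.$$

The likelihood ratio of $l$ observations has the second moment $(1+\theta^2)^l$. So (25) follows from the Cauchy–Schwarz inequality. ∎

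From now on $F$ is nondegenerate and $T_l\uparrow\infty$. Fix $T_0$ with $a_0=a(T_0)>0$, and put $s_j=s(T_{2^j})$.

**Lemma 6.** *Let $\theta_j>0$ satisfy $2^j\theta_j^2\to\infty$, $\theta_js_j\le a_0/2$ for large $j$, and $\sum_j\exp(-2^j\theta_j^2)=\infty$. Then a.s., for infinitely many $j$,*

$$\sup_{t\le T_{2^j}}\big(H(t)-\widetilde H_{2^j}(t)\big)\ge a_0\theta_js_j/256.$$

*Proof.* Put $L=2^{j-1}$, $T=T_{2^j}$ and $\lambda_j=a_0\theta_js_j/64$. Then $s_j/\sqrt L=o(\lambda_j)$ and $s_j^2=o(L)$. Let $G_j$ be given by Lemma 5 with $\theta=\theta_j$, and let $M$ and $E=E_j$ be as in (24). Since $G_j\le F$, (24) also holds under $G_j$. For large $j$ we have $\kappa^{3/2}\le s_j\le\sqrt L$, so that $M^2/L\le Cs_j/\sqrt L=o(\lambda_j)$.

Define

$$W_j=\sum_{n\le M}\frac nL\sum_I\xi_I,$$

where $I$ runs over the $n$-blocks contained in $(L,2L]$. On $E_j$,

$$\|2\widetilde H_{2L}-\widetilde H_L-W_j\|_T\le3M^2/L=o(\lambda_j).\tag{26}$$

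Indeed, for each $n$, the two integer roundings and the block that straddles $L$ each contribute at most $n/L$.

Under $G_j$, (11) and (26) show that $\|W_j-H_{G_j}\|_T/\lambda_j\to0$ in probability. Hence the event $A_j=\{\sup_{t\le T}(H-W_j)\ge3\lambda_j/4\}$ has $G_j$-probability tending to one. By (25), $\sum\mathbb P_F(A_j)=\infty$. The $A_j$ are independent, so a.s. infinitely many occur.

Under $F$, the event $B_j=\{\|\widetilde H_L-H\|_T\le\lambda_j/8\}$ has probability tending to one by (11). It is independent of $(A_j,A_{j+1},\dots)$. As in the Feller–Chung lemma (Ref.[2]), decomposing by the last $A_j$ that occurs gives

$$\mathbb P\Big(\bigcup_{j=i}^{i'}A_j\cap B_j\Big)\ge\inf_{j\ge i}\mathbb P(B_j)\;\mathbb P\Big(\bigcup_{j=i}^{i'}A_j\Big).$$

Let $i'\to\infty$ and then $i\to\infty$. It follows that a.s. $A_j\cap B_j$ occurs infinitely often. By (24), a.s. $E_j$ occurs for all large $j$. When all three events occur, (26) gives $2\sup_{t\le T}(H-\widetilde H_{2L})\ge(5/8-o(1))\lambda_j$. ∎

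The last lemma controls the effect of $k$. Put $Q_l=\sum_{n>k_l}\widehat F_{n,l}(T_l)$ and $b_l=b(T_l,k_l)$. Since the $\widehat F_{n,l}$ are nondecreasing,

$$|\Delta(T_l,k_l,l)-Q_l|\le\|\widetilde H_l-H\|_{T_l}.\tag{27}$$

**Lemma 7.** *Under* (8), *a.s. $Q_l\ge\frac12\min(b_l,\frac12)-o(1)$. If also $b_l\to0$, then $Q_l\to0$ a.s.*

*Proof.* Evaluate all functions at $T=T_l$, and let $l$ be large. Put $w=\sqrt{u\kappa}\le u$, $n_0=\lfloor u-\sqrt2\,w\rfloor$ and $n_1=u+16w\ln l\le l$. Since $s^2=uw^2\le l$ and $u\le\sqrt l$, we have $uw\le l^{3/4}$.

By (17), $F_n\le e^{-(n-u)/(4w)}$ for $n\ge u+w$. Hence $\sum_{n>n_1}F_n\le5l^{-3}$. A union bound and Bernstein's inequality for binomial rvs show that, with probability at least $1-Cl^{-2}$,

$$\widehat F_{n,l}=0\quad(n>n_1),\qquad|\widehat F_{n,l}-F_n|\le\tfrac12F_n+Cn\ln l/l\quad(n\le n_1).$$

By the Borel–Cantelli lemma, this holds a.s. for all large $l$. The sum of $n\ln l/l$ over $n_0\vee1\le n\le n_1$ is at most $Cuw\ln^3l/l$, which tends to zero.

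If $k_l\ge n_0$, it follows that $b_l/2-o(1)\le Q_l\le2b_l+o(1)$. If $k_l<n_0$, Chebyshev's inequality for the normalized variables gives $F_{n_0}\ge1/2$. Then $b_l\ge1/2$ and $Q_l\ge\widehat F_{n_0,l}\ge1/4-o(1)$. Both assertions follow. ∎

*Proof of Theorem* 2.1.1. *Sufficiency.* Assume (7) and fix $0<\varepsilon\le1$. For large $j$ apply (11) with

$$L=2^{j-1},\qquad T=T_{2^j},\qquad x=\min(\varepsilon L/s_j^2,\,L^{1/10}).$$

The exceptional probabilities are summable, so $\varlimsup\|\widetilde H_l-H\|_{T_l}\le C\sqrt\varepsilon$ a.s. Hence this norm tends to zero a.s. Under (8) alone it tends to zero in probability, by (11) with a fixed large $x$. In both cases, (6), (27) and Lemma 7 complete the argument.

*Necessity of* (8). Because $\widetilde H(\cdot,k,l)\le\widetilde H_l$,

$$\Delta(T_l,k_l,l)\ge\sup_{t\le T_l}\big(H(t)-\widetilde H_l(t)\big).\tag{28}$$

Suppose that (8) fails. For every small $\lambda>0$ and infinitely many $l$, continuity of $s$ gives a $T\in[T_0,T_l]$ with $s(T)=\lambda\sqrt l$. Apply Lemma 5 with $\theta=a_0/(2s(T))$. Then $\sup_{t\le T}(H-H_G)\ge a_0^2/128$.

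Choose $x\ge1$ with $Ce^{-x}\le1/2$ in Theorem 2.1.2. Then choose $\lambda$ so small that $25\lambda^2x\le1$ and $5C\lambda\sqrt x\le a_0^2/256$. By (11) under $G$, the event $\{\sup_{t\le T}(H-\widetilde H_l)\ge a_0^2/256\}$ has $G$-probability at least $1/2$ for large $l$. By (25), its $F$-probability is at least $\frac14\exp(-a_0^2/(4\lambda^2))$. In view of (28), this excludes convergence in probability.

*Necessity of* (6). Let $\Delta(T_l,k_l,l)\to0$ in probability. Then (8) holds, and (27) gives $Q_l\to0$ in probability. Lemma 7 forces $b_l\to0$.

*Necessity of* (7). Convergence a.s. implies (8). If the series in (7) diverges for some $\varepsilon$, it diverges for some $\varepsilon\le a_0^2/4$. Apply Lemma 6 with $\theta_j=\sqrt\varepsilon/s_j$. By (28), $\varlimsup\Delta(T_l,k_l,l)\ge a_0\sqrt\varepsilon/256$ a.s., which is a contradiction. ∎

*Proof of Theorem* 2.1.3. (a) The lower bound is Lemma 6 with $\theta_j^2=2^{-j}\ln j$, $j\ge2$.

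For the upper bound fix $q\in(1,2)$. Divide the large integers into maximal intervals $[L,L']$, called runs, on which $[\log_ql]$ and $[\log_qs(T_l)]$ are constant. Both sequences are nondecreasing and $O(\ln l)$. So $O(\ln l)$ runs begin before $l$, and

$$\sum_{\text{runs}}(\ln L)^{-q}<\infty.\tag{29}$$

On each run apply Theorem 2.1.2 with $T=T_{L'}$ and $x=2\ln\ln L$, which is admissible by (9). By (29), a.s. (11) and (12) hold on all but finitely many runs. This proves (13).

(b) Nondecreasing functions of $\tau$ are nonnegatively correlated. Hence $\gamma$ is nondecreasing, and $\mathrm{cov}(\tau\wedge z,\tau\wedge z')\ge\mathrm{var}(\tau\wedge(T/2))$ for $z,z'\ge T/2$. Therefore

$$\tfrac14a(T)\,T\sqrt{\mu_2(T)}\le\mu^2\gamma(T)\le T\sqrt{\mu_2(T)}.$$

Thus $\gamma$ and $s$ have the same order as $T\to\infty$. Refine the runs so that $[\log_q\gamma(T_l)]$ is constant on them too; (29) remains true. Since $v\to0$ and $\mu_1\to\mu$, (9) and (12) reduce (14) to

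$$\varlimsup_{l\to\infty}\frac{\|\Lambda_l\|_{T_l}}{\mu^2\gamma(T_l)\sqrt{2l\ln\ln l}}=1.\tag{30}$$

For $t\le T_l$, the summands of $\Lambda_l(t)/(\mu^2\gamma(T_l))$ are $O(T_l)=o(\sqrt{l/\ln\ln l})$. So Kolmogorov's bounds apply.

Fix an integer $m\ge2$. On a run, let $T=T_{L'}$ and $z_i=iT/m$ for $0\le i\le m$. Except with probability $O((\ln L)^{-q})$,

$$\max_{i\le m}\max_{l\le L'}|\Lambda_l(z_i)|\le q\mu^2\gamma(T)\sqrt{2L'\ln\ln L}.$$

To $\Lambda_l(t)-\Lambda_l(z_{i-1})$ on $[z_{i-1},z_i]$ apply (15) with $\alpha=T\sqrt{\mu_2(T)}/m$, $B=T^2$ and $p=\lceil2\ln\ln L\rceil$. Except with probability $m(\ln L)^{-2}$, all these increments are at most

$$\Big(\frac C{a_0m}+o(1)\Big)\mu^2\gamma(T)\sqrt{L\ln\ln L}.$$

By (29), the upper limit in (30) is a.s. at most $q^3(1+C/(a_0m))$. Let $m\to\infty$ and $q\downarrow1$.

For the reverse inequality let $l_j=m^j$, $T=T_{l_j}$ and $0<\varepsilon<1$. The rvs $\Lambda_{l_j}(T)-\Lambda_{l_{j-1}}(T)$ are independent. By Kolmogorov's lower bound and the Borel–Cantelli lemma, a.s. infinitely many of them exceed

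$$(1-\varepsilon)\mu^2\gamma(T)\sqrt{2(l_j-l_{j-1})\ln\ln l_j}.$$

By the upper bound, a.s. $|\Lambda_{l_{j-1}}(T)|\le2\mu^2\gamma(T)\sqrt{l_{j-1}\ln\ln l_j}$ for large $j$. Letting $m\to\infty$ and $\varepsilon\downarrow0$ proves (30).

Under (8), (12) with a fixed large $x$ shows that the remainder is $o_P(\gamma(T_l)/\sqrt l)$. The standardized summands of $\Lambda_l(T_l)$ are uniformly $o(\sqrt l)$. Lindeberg's theorem gives the asymptotic normality. ∎

*Proof of Corollary* 2.1.1. We have $g_t(y)=ty-\int_0^t(y-z)^+dz$ and $\int_0^T\|(\tau-z)^+\|_{L^2}\,dz=o(T)$. Hence $\gamma(T)\sim\sigma T/\mu^2$, and

$$\mathbb E\sup_{t\le T_l}|\Lambda_l(t)-tl(\bar\tau-\mu)|=o(T_l\sqrt l).$$

Since $s(T)$ is of order $T$, (12) gives

$$\frac{\sqrt l}{T_l}\|\widetilde H_l-H\|_{T_l}=\frac{\sqrt l\,|\bar\tau-\mu|}{\mu^2}+o_P(1).$$

The assertion follows from the central limit theorem and the consistency of $\bar\tau$ and $\hat\sigma$. ∎

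*Proof of Theorem* 2.1.4. We use Le Cam's two-point method (Ref.[15]). Apply Lemma 5 with $\theta=\frac a2\min(1/s,1/\sqrt l)$. Then

$$\|H-H_G\|_T\ge2\lambda,\qquad\text{where }\lambda=\frac{a^2}{256}\min\Big(1,\frac s{\sqrt l}\Big).$$

The total variation distance between the two laws of the sample is at most $\frac12(e^{l\theta^2}-1)^{1/2}\le\frac12(e^{1/4}-1)^{1/2}<1/3$. The events $\{\|\widehat H-H\|_T<\lambda\}$ and $\{\|\widehat H-H_G\|_T<\lambda\}$ are disjoint. Hence the two error probabilities sum to at least $2/3$. ∎
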